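\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Lookahead as Scope Selection: Minimax Regret of\\
Reinforcement Learning with Multi-Step Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of learning the optimal $\ell$-step lookahead policy in a tabular Markov decision process with $S$ states, $A$ actions and horizon $H$, over $K$ episodes. An agent with lookahead chooses, through its actions, which random variables it will observe next. Following an idea from contextual causal Bayesian optimisation, we treat each such set of variables as an arm and score it by averaging optimistic values over the contexts it has produced. For fixed $A,\ell\ge2$ and large $K$, this attains the minimax regret, which we show to be $\widetilde\Theta(\sqrt{H^3S^{b}K})$ with $b=A^{\ell-1}$. No $\sqrt K$ bound can therefore have a coefficient polynomial in $S,A,H$. Among bounds with a polynomial coefficient, we prove that the best exponent of $K$ is exactly $3/4$, for every $\ell\ge2$. The difficulty comes from dependence between states: without it, our algorithm has regret $\widetilde O(\sqrt{H^3SK})$ for all $\ell$, $A$ and $K$.
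\end{abstract}

\section{Introduction}

Reinforcement learning with lookahead \citep{merlis24} models agents that see the consequences of their actions before committing to them, as a driver does with live traffic reports. With $\ell$-step lookahead, the agent is shown at every step the realised rewards and states along every sequence of $\ell$ actions. The basic statistical question is how much regret it must pay in an unknown environment, relative to the best policy with the same lookahead.

For $\ell=1$, \citet{merlis24} obtained tight $\sqrt K$ bounds by planning with the empirical law of the observations. He left the multi-step case open, and conjectured that a similar approach would remain statistically efficient. \citet{merlis26} then formalised the episodic multi-step model, in which outcomes may be arbitrarily correlated within a step. His algorithm competes only with batching policies, which ignore new information until the current batch is used up. \citet{pla26b} study a different, discounted problem with transition lookahead. To our knowledge, no regret bound against the optimal policy was known in the model of \citet{merlis26} for any $\ell\ge2$.

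Our starting point comes from another area. In the contextual causal Bayesian optimisation of \citet{coca}, an agent first picks a \emph{scope}, which determines the variables it observes, and then acts on the observed \emph{context}. Scopes cannot be compared at a single context, since each has contexts of its own. \citet{coca} therefore treat scopes as arms. The index of an arm is the average, over the contexts seen under it, of the optimistic value of the best action, plus a margin. Their analysis needs accuracy only at the contexts that occur.

Three observations bring this idea to bear on lookahead: (1) the randomness of each step is revealed only once, on the set of states still reachable, so that actions select a scope; (2) all lookahead histories with the same scope can share their data; and (3) although these histories form a continuum, only $S$ of them can occur at a given step of a given episode, which makes accuracy at the realised ones cheap.

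Our contributions are the following, with $b=A^{\ell-1}$.
\begin{itemize}\itemsep=0pt
\item We give an algorithm with regret $\widetilde O(\sqrt{H^3NK})$ and no lower-order term, where $N\le S^{b}$ counts the scopes. If outcomes at different states are independent, one can take $N=S$.
\item We give a second algorithm, which shares synthetic contexts between scopes. Its regret is $\widetilde O(SA^{1/4}H^{9/4}K^{3/4})$ for every $\ell$.
\item We prove a lower bound of order $\min\{\sqrt{H^3S^bK},\,H^{5/4}K^{3/4}\}$ for $\ell\ge2$, with a constant depending only on $b$. Both the number of scopes and the exponent $3/4$ are thus unavoidable.
\end{itemize}
Multi-step lookahead can therefore be learned from polynomially many episodes, in line with the conjecture. The polynomial $\sqrt K$ regret of the one-step case, however, is already impossible at $\ell=2$.

\medskip\noindent
\textbf{Notation} We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The letter $\mathsf C$ stands for an absolute constant, and $\widetilde O,\widetilde\Theta$ hide a factor $\log(SHK/\delta)$. Throughout, $K\ge2$ and $\delta\in(0,1/2]$. All maps are measurable.

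\section{Background}\label{sec:back}

This section recalls the model of \citet{merlis26} and rewrites it in terms of scopes and contexts.

\paragraph{Preliminaries}
Let $\mathcal S$ and $\mathcal A$ be sets of $S$ states and $A$ actions, and let $1\le\ell\le H$. The randomness of step $h\in[H]$ is a \emph{table}
\[
W_h=\big(R_h(s,a),F_h(s,a)\big)_{s\in\mathcal S,\,a\in\mathcal A}
\]
of rewards $R_h(s,a)\in[0,1]$ and successors $F_h(s,a)\in\mathcal S$. The entries belonging to one state form a \emph{row}, and $W_h|_B$ denotes the rows of the states in $B$. Tables are independent across steps and episodes. The law of $W_h$ is unknown and arbitrary, and is the same in every episode.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{Episode $k\in[K]$ starts from a state $s_1^k$, which may depend on past episodes. Fresh tables $W_1,\dots,W_H$ are then drawn. At each step $h\in[H]$,
\begin{itemize}\itemsep=0pt
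\item[a)] the agent sees the rewards and states along every sequence of $\min(\ell,H-h+1)$ actions from its current state $s_h$;
\item[b)] it picks $a_h$, earns $R_h(s_h,a_h)$ and moves to $s_{h+1}=F_h(s_h,a_h)$.
\end{itemize}
Let $V^\pi(s)$ be the expected return of a policy $\pi$, which may use everything seen so far, and let $V^*=\sup_\pi V^\pi$. The regret is $\Reg_K=\sum_{k=1}^K\{V^*(s_1^k)-V^{\pi_k}(s_1^k)\}$.}}

\paragraph{Windows and scopes}
The agent first sees a part of $W_t$ at step $h(t)=\max(1,t-\ell+1)$. We index time by the table being revealed.

\begin{definition}[Window, scope, context]
The \emph{window} $z_t$ consists of $s_{h(t)}$ and the rows of $W_{h(t)},\dots,W_{t-1}$ that are reachable from it. Its \emph{scope} $B(z_t)$ is the set of states reachable from $s_{h(t)}$ at step $t$. The \emph{context} is $c_t=W_t|_{B(z_t)}$.
\end{definition}

Thus $z_1=s_1$, the window determines the scope, and $1\le|B(z_t)|\le b=A^{\ell-1}$. If $t\ge\ell$, the agent sees $c_t$ and then takes the action $a$ of step $h(t)$. It earns a reward $r_t(z_t,c_t,a)$ and obtains the window $z_{t+1}=\phi_t(z_t,c_t,a)$, where $r_t$ and $\phi_t$ are known maps. If $t<\ell$, the action is a dummy, $r_t=0$ and $z_{t+1}=(z_t,c_t)$. Nothing is revealed after $c_H$. We therefore add to $r_H$ the best total reward of the remaining $\ell-1$ steps, which our policies always collect, and let $z_{H+1}$ be a terminal symbol. Define
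\begin{equation}\label{eq:Q}
Q_tU(z,c)=\max_{a}\big\{r_t(z,c,a)+U(\phi_t(z,c,a))\big\},\qquad
T_tU(z)=\E\big[Q_tU(z,W_t|_{B(z)})\big].
\end{equation}
Lemma~\ref{lem:red} shows that $V^*=T_1\cdots T_H0$. A policy is \emph{greedy} for $(U_t)_t$ if it attains the maximum in $Q_tU_{t+1}(z_t,c_t)$ for every $t$.

\paragraph{Example of the failure of state-by-state estimation}
Take $\ell=A=2$ and $H=3$. At the first step, the agent either accepts a total reward of $3/4$ or moves to a hub. The two actions of the hub lead to states $u$ and $v$, which pay fair bits $x_u$ and $x_v$ at step 3. These bits become visible only at the hub, so moving there is worth $\E\max(x_u,x_v)$. This equals $1/2$ if $x_u=x_v$, and $1$ if $x_u=1-x_v$. Each row has the same law in the two environments. A policy computed from the laws of individual rows therefore loses at least $1/8$ per episode in one of them. What has to be learned is the value of the scope $\{u,v\}$.

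\section{Proposed algorithms}\label{sec:alg}

We first describe the algorithm that treats scopes as separate arms. We then explain how to proceed when there are too many scopes to visit.

\paragraph{High-level description}
An \emph{arm} is a pair $(t,B)$ of a step and a scope. Each arm keeps the list of contexts observed under it, cut into consecutive batches of sizes $1,2,4,\dots$. Set $\widehat U_{H+1}=0$. If the last complete batch of the arm $(t,B(z))$ is $c^1,\dots,c^n$, set
\begin{equation}\label{eq:index}
\widehat U_t(z)=\min\Big\{H,\ \frac1n\sum_{u=1}^nQ_t\widehat U_{t+1}(z,c^u)+\frac{\rho}{\eta n}\Big\},
\end{equation}
and set $\widehat U_t(z)=H$ if the list is empty. Here $\rho,\eta>0$ are tuning parameters.

As in \citet{coca}, the index is a context average of optimistic maxima plus a margin. There, each term of the average is frozen when its context is observed. Here the worth of a context depends on the current window and on later arms, so stored contexts are evaluated again. The terms then depend on the data in a complicated way, and handling this is the main task of the analysis.

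\begin{algorithm}[h]
\caption{Scope-UCB}\label{alg:1}
\begin{algorithmic}
\STATE {\bfseries Input:} number of episodes $K$, parameters $\rho$ and $\eta$.
\FOR{$k=1$ {\bfseries to} $K$}
\STATE Define $\widehat U^k$ by \eqref{eq:index} from the current lists.
\STATE Play one episode with the policy $\pi_k$ that is greedy for $\widehat U^k$.
\STATE Append each observed context to the list of its arm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Sharing contexts between scopes}
The second algorithm averages over synthetic tables, which supply contexts for all scopes at once. Let $M=\lceil\sqrt{K/(AH)}\rceil$. Let $\Theta$ be the finite set of \emph{dictionaries} $\theta=(w_{t,u})_{t\in[H],u\in[M]}$, where each $w_{t,u}$ is a table with rewards in $\{0,1/M,\dots,1\}$. Set $U^\theta_{H+1}=0$ and
\begin{align*}
U_t^\theta(z)&=\frac1M\sum_{u=1}^MQ_tU^\theta_{t+1}\big(z,w_{t,u}|_{B(z)}\big),\\
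\mathcal L_{k,t}(\theta)&=\frac1{H^2}\sum_{j<k}\big(U_t^\theta(z_t^j)-Q_tU^\theta_{t+1}(z_t^j,c_t^j)\big)^2,
\end{align*}
where $j$ indexes past episodes. Write $\theta'\sim_t\theta$ if the two dictionaries agree outside step $t$. In episode $k$, the algorithm \emph{Shared-UCB} picks $\theta_k$ maximising $U_1^\theta(s_1^k)$ over
\[
\Theta_k=\Big\{\theta:\ \mathcal L_{k,t}(\theta)\le\min_{\theta'\sim_t\theta}\mathcal L_{k,t}(\theta')+\beta\ \text{ for all }t\Big\},
\]
and plays greedily for $U^{\theta_k}$. We take $\Gamma=\log(2H|\Theta|/\delta)$ and $\beta=2KS/M+16\Gamma$. Minimising the losses for $t=H,\dots,1$ in turn shows that $\Theta_k$ is never empty.

\section{Regret Bounds}\label{sec:main}

We analyse Algorithm~\ref{alg:1} in a more general setting, which we call a \emph{multi-stage scope problem}. There are $D$ stages and $m$ arms, and each arm belongs to one stage. At stage $d$ the process is at a point $z_d\in\mathcal Z_d$, which determines an arm $i$ of that stage through a known map. A fresh context $c_d$ is drawn from an unknown law $P_i$. The agent picks $a$ from a finite set, earns $r_d(z_d,c_d,a)$ and moves to $\phi_d(z_d,c_d,a)$, with $r_d$ and $\phi_d$ known. We also allow \emph{idle} points, which have no arm and a known constant context. Algorithm~\ref{alg:1} applies as written; at an idle point, \eqref{eq:index} uses the constant context and no margin.

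\begin{assumption}[Bounded return]\label{ass:1}
Rewards are nonnegative, and their sum along any path, started at any stage, is at most $H$.
\end{assumption}

\begin{assumption}[Domination]\label{ass:2}
We have $|\mathcal Z_1|\le S$. For each $d$, there is a measure $\nu_d$ of mass at most $S$ such that $\mathbb P(z_d\in E)\le\nu_d(E)$ for every set $E$, every policy and every initial point.
\end{assumption}

The agent need not know $\nu_d$. Both assumptions always hold for lookahead (Lemma~\ref{lem:red}). To cover independent outcomes in the same statement, let $\mathcal S_1,\dots,\mathcal S_q$ be a known partition of $\mathcal S$ such that $W_t|_{\mathcal S_1},\dots,W_t|_{\mathcal S_q}$ are independent for each $t$. The choice $q=1$ is always valid. We reveal $c_t$ in $q$ stages, one for each part. The arms are then the pairs $(t,B\cap\mathcal S_g)$ with $B\cap\mathcal S_g\neq\varnothing$, so we can take $D=Hq$ and $m=HN$, where
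\[
N=\sum_{g=1}^q\sum_{j=1}^{b}\binom{|\mathcal S_g|}{j}\le S^b .
\]

\begin{theorem}\label{th:1}
Let $L=\lceil\log_2K\rceil$, $\rho=\log(9DSm^2LK/\delta)$ and $\eta=H^{-1}\min\{1,\sqrt{mL\rho/K}\}$. Under Assumptions~\ref{ass:1} and~\ref{ass:2}, Algorithm~\ref{alg:1} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:gen}
\Reg_K\le86\,H\sqrt{mKL\rho}.
\end{equation}
In particular, for $\ell$-step lookahead,
\begin{equation}\label{eq:look}
\Reg_K\le\mathsf C\sqrt{H^3NK}\,\log(SHK/\delta).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:2}
For every $\ell$ and every environment, Shared-UCB satisfies, with probability at least $1-\delta$,
\[
\Reg_K\le\mathsf C\,SA^{1/4}H^{9/4}K^{3/4}\log(SHK/\delta).
\]
\end{theorem}

\begin{theorem}\label{th:3}
Let $A,\ell\ge2$ and $K\ge H\ge2\ell+2$, and fix any algorithm.
\begin{itemize}\itemsep=0pt
\item[(a)] If $S\ge b+4$, there is an environment in which
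\[
\E\Reg_K\ge\frac{8^{-b}}{10}\min\bigg\{\sqrt{H^3\binom{S-4}{b}K},\ H^{5/4}K^{3/4}\bigg\}.
\]
\item[(b)] If $S\ge5$, there is an environment with independent rows in which
\[
\E\Reg_K\ge\frac1{200}\min\Big\{\sqrt{H^3(S-4)K/\ell},\ HK\Big\}.
\]
\end{itemize}
In both cases the initial state is fixed, and the rewards are deterministic and known.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\ell\ge2$.
\begin{itemize}\itemsep=0pt
\item[(i)] For fixed $A\ge2$, and all $S\ge b+4$, $H\ge2\ell+2$ and $K\ge HS^{2b}$, the minimax expected regret is $\sqrt{H^3S^bK}$, up to a factor $\log(SHK)$ and constants depending only on $b$.
\item[(ii)] Consider the exponents $\alpha$ for which there is a $p$ such that the minimax expected regret is $O((SAH)^pK^\alpha)$, uniformly in $S,A,H,K$. Their infimum is $3/4$.
\end{itemize}
\end{corollary}

Several comments are in order. For $\ell=1$ every scope is a single state, so $N=S$ whatever the correlations. This explains why the one-step problem admits a polynomial $\sqrt K$ bound. For $\ell=2$ and $S=256A+4$, in contrast, Theorem~\ref{th:3}(a) and the inequality $\binom{256A}{A}\ge256^A$ force the coefficient of $\sqrt K$ to be $2^{\Omega(S)}$.

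The two upper bounds correspond to the two terms of the lower bound. For every $K\ge H$, the better of them is within a factor $SH\log(SHK)$ of Theorem~\ref{th:3}(a), up to a constant depending on $b$. With this precision, the minimax regret grows as $K^{3/4}$ until $K$ is about $S^{2b}$, and as $\sqrt{S^bK}$ afterwards.

If rows are independent, the partition into singletons gives $N=S$. The regret is then $\widetilde O(\sqrt{H^3SK})$, with no dependence on $A$ or $\ell$, although the entries of a row may still be correlated. By Theorem~\ref{th:3}(b), this is optimal up to $\sqrt\ell$ and a logarithm whenever it is below the trivial bound $HK$.

\section{Related Work}

The closest works are those on learning with lookahead. \citet{merlis24} treats one-step reward or transition lookahead, and introduced planning with the empirical law of the observations; \eqref{eq:index} is a backup of that kind when $\ell=1$. \citet{merlis26} learns the best adaptive batching policy, with regret that is optimal up to a factor depending on $\ell$. Our benchmark is the best of all lookahead policies. \citet{lu25} study noisy predictions delivered at fixed times, with access to a generative model.

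For stationary problems with transition lookahead, \citet{pla26a} show that exact planning is NP-hard when $\ell\ge2$. \citet{pla26b} give a dictionary-based approximation scheme for fixed $\ell$, and a learning algorithm whose leading regret term is comparable to that of classical discounted problems. Theorem~\ref{th:3} shows that a leading term of classical size is impossible in the episodic model with correlated states. Our hard instance asks the agent whether to commit to a random set of states, as does the reduction of \citet{pla26a}. It also borrows the choice between a tree and a safe path from \citet{merlis26}, and a waiting state from \citet{domingues21}. The new ingredient is a single joint law that hides a separate bit in each scope.

The proof of Theorem~\ref{th:1} takes from \citet{coca} the use of scopes as arms, the context-averaged index, and the principle of controlling errors only at realised points. Doubling batches and the union bound over their profiles are due to \citet{zhang24}. A margin of order $1/n$ with approximate optimism is due to \citet{lee25}, and exponential Bellman recursions are used in risk-sensitive learning \citep{fei21}. We combine these tools through an exponential moment integrated against $\nu_d$, which removes any dependence on the number of windows.

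Shared-UCB is the GOLF algorithm of \citet{jin21}, run on the class of dictionaries. Assumption~\ref{ass:2} is the coverability condition of \citet{xie23}, who noted that it is insensitive to exogenous noise, and we use their potential argument. What we add is that dictionaries are approximately closed under lookahead backups, by Maurey's sampling argument \citep{pisier81}. The exponent $3/4$ also arises in dimension-free bounds for linear contextual bandits \citep{foster20}.

\section{Conclusion}

Viewing lookahead as the selection of a scope identifies what has to be learned. The number of scopes governs the minimax regret for large $K$, and $K^{3/4}$ is the best rate with a polynomial coefficient. Our results are statistical: we do not claim that either algorithm runs in polynomial time. We have not determined the constant depending on $b$, the exact polynomial in front of $K^{3/4}$, or the exact dependence on $\ell$ for independent rows.

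\begin{thebibliography}{99}\itemsep=0pt
\bibitem[Arsenyan et~al.(2023)]{coca} V.~Arsenyan, A.~Grosnit, H.~Bou-Ammar and A.~Dalalyan. Contextual causal Bayesian optimisation. arXiv:2301.12412, 2023 (revised version).
\bibitem[Domingues et~al.(2021)]{domingues21} O.~D. Domingues, P.~M\'enard, E.~Kaufmann and M.~Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Fei et~al.(2021)]{fei21} Y.~Fei, Z.~Yang, Y.~Chen and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Foster and Rakhlin(2020)]{foster20} D.~J. Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Jin et~al.(2021)]{jin21} C.~Jin, Q.~Liu and S.~Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
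\bibitem[Lee and Oh(2025)]{lee25} H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025.
\bibitem[Lu et~al.(2025)]{lu25} C.~Lu, Z.~Chen, T.~Li, C.~Wu and A.~Wierman. Reinforcement learning with imperfect transition predictions: a Bellman-Jensen approach. \emph{NeurIPS}, 2025.
\bibitem[Merlis(2024)]{merlis24} N.~Merlis. Reinforcement learning with lookahead information. \emph{NeurIPS}, 2024. arXiv:2406.02258.
\bibitem[Merlis(2026)]{merlis26} N.~Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. \emph{NeurIPS}, 2026. arXiv:2601.10418.
\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Pisier(1981)]{pisier81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Pla et~al.(2026a)]{pla26a} C.~Pla, H.~Richard, M.~Abeille, N.~Merlis and V.~Perchet. On the hardness of reinforcement learning with transition look-ahead. \emph{AISTATS}, 2026. arXiv:2510.19372.
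\bibitem[Pla et~al.(2026b)]{pla26b} C.~Pla, H.~Richard, M.~Abeille and V.~Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.
\bibitem[Xie et~al.(2023)]{xie23} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zhang et~al.(2024)]{zhang24} Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Upper bounds}

\subsection{The setting and the tapes of contexts}

\begin{lemma}\label{lem:red}
With the stages and arms of Section~\ref{sec:main}, the $\ell$-step lookahead problem is a multi-stage scope problem with the same optimal value. It satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}, and $V^*=T_1\cdots T_H0$.
\end{lemma}

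\begin{proof}
At step 1 the agent sees exactly $c_1,\dots,c_\ell$. Every row reachable from $s_h$ was already reachable from $s_{h-1}$. Hence the only new information at a step $2\le h\le H-\ell+1$ is $c_{h+\ell-1}$, and there is none afterwards. In particular, it is optimal to finish with the best remaining action sequence, as $r_H$ prescribes.

Consider the stage at which $W_t|_{B\cap\mathcal S_g}$ is revealed. Its point is $z_t$ together with the parts of $c_t$ already revealed. All earlier observations and actions are functions of $W_1,\dots,W_{t-1}$, of $W_t|_{\mathcal S_1},\dots,W_t|_{\mathcal S_{g-1}}$, and of the agent's own randomness. These are independent of $W_t|_{\mathcal S_g}$. Given the past, the law of the new context therefore depends only on the arm $(t,B\cap\mathcal S_g)$. The points thus form a controlled Markov process with finitely many actions. Backward induction gives a deterministic optimal policy depending only on the current point and context. For $q=1$, it gives $V^*=T_1\cdots T_H0$.

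Assumption~\ref{ass:1} holds because a path collects at most one reward from each table. Finally, the point at a stage $d$ belonging to table $t$ equals $\zeta_d(s_{h(t)},W_1,\dots,W_t)$, for a map $\zeta_d$ that does not depend on the policy. Assumption~\ref{ass:2} therefore holds with
\[
\nu_d(E)=\sum_{s\in\mathcal S}\mathbb P\big(\zeta_d(s,W_1,\dots,W_t)\in E\big).\qedhere
\]
\end{proof}

We now fix a multi-stage scope problem. As in \citet{coca}, we draw in advance, independently for each arm $i$, an infinite \emph{tape} of i.i.d.\ contexts with law $P_i$. Each time the arm is met, the next entry is read. This does not change the law of the run. Batch $(i,j)$ consists of the entries $2^j,\dots,2^{j+1}-1$ of tape $i$.

The \emph{level} of an arm is the index $j$ of its last complete batch, or $-1$ if it has none. An arm is met at most once per episode. So the vector $\lambda^k$ of levels at the start of episode $k$ lies in $\{-1,\dots,L-1\}^m$, and it is nondecreasing in $k$. Call any $\lambda$ in this grid a \emph{profile}, and let $U^\lambda$ be defined by \eqref{eq:index} with the batches $(i,\lambda_i)$. Then $\widehat U^k=U^{\lambda^k}$. For fixed $\lambda$, the function $U^\lambda_d$ takes values in $[0,H]$ and depends only on the tapes of stages $d,\dots,D$.

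We write $\E_k$ for expectation given the past episodes and the initial point $z_1^k$. Recall that $\eta H\le1$.

\subsection{Lemmas on the averaged index}

The first lemma shows that the index is nearly optimistic.

\begin{lemma}\label{lem:opt}
With probability at least $1-\delta/3$, for every profile $\lambda$ and every $z\in\mathcal Z_1$,
\[
\eta U^\lambda_1(z)\ge\eta V^*(z)-\eta^2H^2/8-1/K.
\]
\end{lemma}

\begin{proof}
Define $\check U$ by the recursion \eqref{eq:index}, taking at every non-idle point the minimum over the batches $j=0,\dots,L-1$ of its arm. Since $Q_d$ is monotone, $0\le\check U_d\le U_d^\lambda$ for all $\lambda$. Let $\pi^*$ be a deterministic optimal Markov policy, and put
\[
\psi_d(z)=\E^{\pi^*}\big[e^{-\eta(r_d+\dots+r_D)}\mid z_d=z\big]\ge e^{-\eta H}.
\]
We claim that, for each fixed $z\in\mathcal Z_d$,
\begin{equation}\label{eq:claim}
\E\big(e^{-\eta\check U_d(z)}-\psi_d(z)\big)_+\le(D-d+1)Le^{-\rho}.
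\end{equation}
This is trivial for $d=D+1$. For $d\le D$, let $i$ be the arm of $z$ and condition on the tapes of later stages. This fixes $g=Q_d\check U_{d+1}(z,\cdot)$. For a batch $c^1,\dots,c^n$ of arm $i$, Markov's inequality gives
\[
\mathbb P\Big(e^{-\eta\sum_ug(c^u)}>e^\rho\big(\textstyle\int e^{-\eta g}\,dP_i\big)^n\Big)\le e^{-\rho}.
\]
Outside an event of probability at most $Le^{-\rho}$, we therefore have
\[
e^{-\eta\check U_d(z)}\le\max\Big\{e^{-\eta H},\int e^{-\eta g}\,dP_i\Big\}.
\]
At an idle point this holds surely, with a point mass in place of $P_i$. Let $r(c)\ge0$ and $z'(c)$ be the reward and successor under $\pi^*$. Then $g(c)\ge r(c)+\check U_{d+1}(z'(c))$ and $\psi_d(z)=\int e^{-\eta r(c)}\psi_{d+1}(z'(c))\,P_i(dc)$. Hence, outside the same event,
\[
\big(e^{-\eta\check U_d(z)}-\psi_d(z)\big)_+\le\int\big(e^{-\eta\check U_{d+1}(z'(c))}-\psi_{d+1}(z'(c))\big)_+P_i(dc).
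\]
On that event the left side is at most 1. Taking expectations proves \eqref{eq:claim} by induction.

By Markov's inequality and a union bound over $\mathcal Z_1$, outside an event of probability at most $eKSDLe^{-\rho}\le\delta/3$ we have
\[
e^{-\eta\check U_1}\le\psi_1+\frac1{eK}\le\Big(1+\frac1K\Big)\psi_1 .
\]
The return lies in $[0,H]$, so Hoeffding's lemma gives $\log\psi_1\le-\eta V^*+\eta^2H^2/8$. Taking logarithms finishes the proof.
\end{proof}

We next measure by how much a batch overestimates. Let $z\in\mathcal Z_d$ have arm $i$, let $0\le j<L$, and write $g=Q_dU^\lambda_{d+1}(z,\cdot)$. Define
\begin{align*}
\xi_j^\lambda(z)&=\eta\sum_{c\,\in\,\text{batch }(i,j)}g(c)-2^j\log\int e^{\eta g}\,dP_i,\\
\Xi_{i,j}(\lambda)&=\int_{\{z\text{ has arm }i\}}e^{\xi^\lambda_j(z)}\,\nu_d(dz),\qquad
\Lambda_{i,j}(\lambda)=\log\big(1+K\,\Xi_{i,j}(\lambda)\big).
\end{align*}

\begin{lemma}\label{lem:chain}
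With probability at least $1-\delta/3$,
\[
\sum_{i=1}^m\sum_{j=0}^{L-1}\max_{k\in[K]}\Lambda_{i,j}(\lambda^k)\le mL\rho .
\]
\end{lemma}

\begin{proof}
The profiles $\lambda^1\le\dots\le\lambda^K$ lie on a maximal chain of the grid. There are at most $m^{mL}$ maximal chains, each with $mL+1$ elements. For a fixed chain $\mathcal C$, let
\[
Z_{\mathcal C}=\prod_{i,j}\Big(1+K\sum_{\lambda\in\mathcal C}\Xi_{i,j}(\lambda)\Big).
\]
If arm $i$ belongs to stage $d$, the factor $(i,j)$ depends only on batch $(i,j)$ and on the tapes of stages after $d$. Given those tapes, the factors of stage $d$ are independent, and $e^{\xi_j^\lambda(z)}$ has mean 1 for each fixed $z$ and $\lambda$. Each factor thus has conditional mean at most $1+KS(mL+1)\le3KSmL$. Integrating out the tapes of stages $1,2,\dots,D$, in this order, gives $\E Z_{\mathcal C}\le(3KSmL)^{mL}$.

By Markov's inequality applied to $\sum_{\mathcal C}Z_{\mathcal C}$, with probability at least $1-\delta/3$ every chain satisfies
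\[
\log Z_{\mathcal C}\le mL\log(3KSm^2L)+\log(3/\delta)\le mL\rho .
\]
The sum in the statement is at most $\log Z_{\mathcal C}$ for any chain containing $\lambda^1,\dots,\lambda^K$.
\end{proof}

Let $I_i^k$ be the indicator that arm $i$ is met in episode $k$. Put $y_i^k=1$ if $\lambda_i^k=-1$, and
\[
y_i^k=\min\big\{1,\ 2^{-j}\big(\Lambda_{i,j}(\lambda^k)+\rho\big)\big\}\qquad\text{if }\lambda_i^k=j\ge0 .
\]
This quantity involves only tape entries read before episode $k$.

\begin{lemma}\label{lem:value}
For every episode $k$,
\[
\eta\widehat U_1^k(z_1^k)\le\eta V^{\pi_k}(z_1^k)+\frac{\eta^2H^2}8+e^2\Big(\frac mK+\sum_{i=1}^m\E_k[I_i^ky_i^k]\Big).
\]
\end{lemma}

\begin{proof}
Along episode $k$, put $x_d=0$ if $z_d$ is idle, and $x_d=1$ if its arm has level $-1$. If its arm $i$ has level $j\ge0$, put $x_d=\min\{1,2^{-j}(\xi_+ +\rho)\}$, where $\xi=\xi_j^{\lambda^k}(z_d)$. In this last case, with $g=Q_d\widehat U^k_{d+1}(z_d,\cdot)$, the definition \eqref{eq:index} gives
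\[
\eta\widehat U_d^k(z_d)\le\log\int e^{\eta g}\,dP_i+2^{-j}(\xi+\rho).
\]
Since $e^{-u}\ge1-\min(1,u)$ for $u\ge0$, the conditional mean of $e^{\eta g(c_d)}$ is at least $(1-x_d)e^{\eta\widehat U^k_d(z_d)}$. This also holds, trivially, in the other two cases.

Let $Y_d=\exp\{\eta(r_1+\dots+r_{d-1}+\widehat U_d^k(z_d))\}\le e^2$. As $\pi_k$ is greedy, $g(c_d)=r_d+\widehat U^k_{d+1}(z_{d+1})$. Hence $\E_kY_{d+1}\ge\E_kY_d-e^2\E_kx_d$. Summing over $d$,
\[
e^{\eta\widehat U_1^k(z_1^k)}\le\E_ke^{\eta(r_1+\dots+r_D)}+e^2\sum_d\E_kx_d .
\]
We take logarithms, use $\log(u+v)\le\log u+v$ for $u\ge1$ and $v\ge0$, and apply Hoeffding's lemma to the return. This yields
\[
\eta\widehat U_1^k(z_1^k)\le\eta V^{\pi_k}(z_1^k)+\frac{\eta^2H^2}{8}+e^2\sum_d\E_kx_d.
\]

It remains to bound the last sum. Let arm $i$ have level $j\ge0$. By Assumption~\ref{ass:2}, the conditional probability of meeting it at a point where $\xi>\Lambda_{i,j}(\lambda^k)$ is at most
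\[
e^{-\Lambda_{i,j}(\lambda^k)}\,\Xi_{i,j}(\lambda^k)\le1/K .
\]
In every other case in which an arm $i$ is met, $x_d\le y_i^k$. Since $x_d\le1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}

If $mL\rho>K$, then \eqref{eq:gen} follows from $\Reg_K\le HK$. Assume otherwise, so that $\eta=H^{-1}\sqrt{mL\rho/K}$.

A random variable $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$. Hence, for each arm $i$, the variable $\exp\{\sum_k(\frac12\E_k[I_i^ky_i^k]-I_i^ky_i^k)\}$ has mean at most 1. As $\log(3m/\delta)\le\rho$, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:mart}
\sum_k\E_k[I_i^ky_i^k]\le2\sum_kI_i^ky_i^k+2\rho\qquad\text{for all }i .
\end{equation}
We work on the intersection of this event with those of Lemmas~\ref{lem:opt} and~\ref{lem:chain}. An arm is met at most once at level $-1$, and at most $2^{j+1}$ times at level $j\ge0$. Therefore
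\[
\sum_{i,k}I_i^ky_i^k\le m+2\sum_{i,j}\Big(\max_k\Lambda_{i,j}(\lambda^k)+\rho\Big)\le m+4mL\rho .
\]
Combining this with \eqref{eq:mart} and Lemmas~\ref{lem:opt} and~\ref{lem:value}, and using $\rho\ge2$,
\[
\eta\Reg_K\le\frac{K\eta^2H^2}4+1+e^2\big(3m+2m\rho+8mL\rho\big)\le\frac{K\eta^2H^2}4+85.5\,mL\rho .
\]
Dividing by $\eta$ gives \eqref{eq:gen}.

For lookahead, Lemma~\ref{lem:red} applies with $m=HN$ and $D\le HS$. If $m\ge K$, then $\Reg_K\le HK\le\sqrt{H^3NK}$. Otherwise $L$ and $\rho$ are both at most $\mathsf C\log(SHK/\delta)$, and \eqref{eq:look} follows. \qed

\subsection{Lemmas on dictionaries}

In the rest of this section we use Lemma~\ref{lem:red} with $q=1$, so the stages are $t\in[H]$. The functions $U_t^\theta$ and $Q_tU_{t+1}^\theta$ are optimal values in the environment whose tables are drawn uniformly from the dictionary. They therefore lie in $[0,H]$. Define the normalised Bellman error
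\[
e_t^\theta=\big(U_t^\theta-T_tU^\theta_{t+1}\big)/H\in[-1,1].
\]
It depends only on the tables of $\theta$ at steps $t,\dots,H$.

\begin{lemma}\label{lem:maurey}
For all $\theta$ and $t$, there is $\theta'\sim_t\theta$ with $\int(e_t^{\theta'})^2d\nu_t\le S/M$. Consequently, some $\theta^\circ\in\Theta$ satisfies this bound for all $t$ at once.
\end{lemma}

\begin{proof}
Draw $M$ independent copies of $W_t$, round their rewards to the nearest multiple of $1/M$, and use them as the step-$t$ tables of $\theta'$. Fix a window $z$. Before rounding, the average of $Q_tU_{t+1}^\theta(z,\cdot)$ over the copies has mean $T_tU^\theta_{t+1}(z)$ and standard deviation at most $H/(2\sqrt M)$.

Rounding leaves the transitions unchanged and moves the return of every path by at most $1/(2M)$. It therefore moves the optimal value $Q_tU^\theta_{t+1}(z,\cdot)$ by at most $1/(2M)\le H/(2\sqrt M)$. Thus $\E[e_t^{\theta'}(z)^2]\le1/M$. Integrating against $\nu_t$ shows that some realisation has the required property. Applying this for $t=H,\dots,1$ in turn gives $\theta^\circ$.
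\end{proof}

\begin{lemma}\label{lem:ls}
Let $\Delta_j(\theta,t)=\E_j[e_t^\theta(z_t^j)^2]$. With probability at least $1-\delta$, for every $k$ we have $\theta^\circ\in\Theta_k$ and
\[
\sum_{j<k}\Delta_j(\theta,t)\le4\beta\qquad\text{for all }\theta\in\Theta_k,\ t\in[H].
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and $t$. With $y=Q_tU^\theta_{t+1}(z_t^j,c_t^j)$, let
\[
X_j(\theta,t)=H^{-2}\Big\{\big(U_t^\theta(z_t^j)-y\big)^2-\big(T_tU^\theta_{t+1}(z_t^j)-y\big)^2\Big\}.
\]
Given the history up to $z_t^j$, the mean of $y$ is $T_tU_{t+1}^\theta(z_t^j)$. Hence $|X_j|\le1$, $\E_jX_j=\Delta_j$ and $\E_jX_j^2\le4\Delta_j$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
\[
\E_je^{X_j/8}\le e^{3\Delta_j/16},\qquad \E_je^{-X_j/8}\le e^{-\Delta_j/16}.
\]
By the maximal inequality for nonnegative supermartingales and a union bound, with probability at least $1-\delta$, for all $k,\theta,t$,
\begin{equation}\label{eq:ls}
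\frac12\sum_{j<k}\Delta_j-8\Gamma\le\sum_{j<k}X_j\le\frac32\sum_{j<k}\Delta_j+8\Gamma .
\end{equation}
If $\theta'\sim_t\theta$, then $U_{t+1}^{\theta'}=U_{t+1}^\theta$, so
\[
\mathcal L_{k,t}(\theta)-\mathcal L_{k,t}(\theta')=\sum_{j<k}X_j(\theta,t)-\sum_{j<k}X_j(\theta',t).
\]
For $\theta=\theta^\circ$, Assumption~\ref{ass:2} gives $\Delta_j\le S/M$. By \eqref{eq:ls}, the difference is then at most $\frac32KS/M+16\Gamma\le\beta$ for every $\theta'\sim_t\theta^\circ$. Hence $\theta^\circ\in\Theta_k$.

For $\theta\in\Theta_k$, take $\theta'$ from Lemma~\ref{lem:maurey}. Then \eqref{eq:ls} gives
\[
\frac12\sum_{j<k}\Delta_j(\theta,t)\le\beta+\frac{3KS}{2M}+16\Gamma\le2\beta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:2}}

If $K<AH$, the claim follows from $\Reg_K\le HK$. Assume $K\ge AH$, and work on the event of Lemma~\ref{lem:ls}.

Under any policy, the conditional mean of $r_t+U^\theta_{t+1}(z_{t+1})$ given the history up to $z_t$ is at most $T_tU^\theta_{t+1}(z_t)$, with equality for the greedy policy. Telescoping along an optimal policy with $\theta^\circ$, and along $\pi_k$ with $\theta_k$, gives
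\[
V^*(s_1^k)-H^2\sqrt{S/M}\le U_1^{\theta^\circ}(s_1^k)\le U_1^{\theta_k}(s_1^k)=V^{\pi_k}(s_1^k)+H\sum_t\E_k\,e_t^{\theta_k}(z_t^k).
\]

Fix $t$. Let $p_k\in[0,1]$ be the density, with respect to $\nu_t$, of the conditional law of $z_t^k$, and let $\bar p_k=1+\sum_{j<k}p_j$. Lemma~\ref{lem:ls} gives $\int(e_t^{\theta_k})^2\bar p_k\,d\nu_t\le S+4\beta$. Since $u\le2\log(1+u)$ on $[0,1]$, we also have, pointwise,
\[
\sum_k\frac{p_k^2}{\bar p_k}\le\sum_k\frac{p_k}{\bar p_k}\le2\sum_k\log\frac{\bar p_{k+1}}{\bar p_k}\le2\log(K+1).
\]
The Cauchy--Schwarz inequality now bounds $\sum_k\int|e_t^{\theta_k}|\,p_k\,d\nu_t$ by $\{2SK(S+4\beta)\log(K+1)\}^{1/2}$. Therefore
\[
\Reg_K\le KH^2\sqrt{S/M}+H^2\sqrt{2SK(S+4\beta)\log(K+1)} .
\]
Finally, $\log|\Theta|=HMSA\log(S(M+1))$ and $\sqrt{K/(AH)}\le M\le2\sqrt{K/(AH)}$. Thus $\beta\le\mathsf CS\sqrt{AHK}\log(SHK/\delta)$, and both terms are at most $\mathsf CSA^{1/4}H^{9/4}K^{3/4}\log(SHK/\delta)$. \qed

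\section{Lower bounds}

\subsection{Hiding one bit in each scope}

For $E\subseteq[n]$ and $x\in\{0,1\}^n$, let $\chi_E(x)=(-1)^{\sum_{u\in E}x_u}$. In this subsection, norms, densities and the coefficients $\hat f(E)=\E[f\chi_E]$ refer to the uniform law. We use one published result \citep[Theorem~9.22]{odonnell}: every $f$ in the span of $\{\chi_E:|E|\le b\}$ satisfies $\|f\|_2\le e^b\|f\|_1$.

\begin{lemma}\label{lem:ext}
Let $\mathcal B$ be a family of $N_0$ subsets of $[n]$, each of size $b\ge1$, and let $0\le\varepsilon\le e^{-b}/\sqrt{N_0}$. For every $\sigma\in\{-1,1\}^{\mathcal B}$, there is a law on $\{0,1\}^n$ whose marginal on each $B\in\mathcal B$ has density $1+\varepsilon\sigma_B\chi_B$.
\end{lemma}

\begin{proof}
On the span of $\{\chi_E:|E|\le b\}$, define $\Phi(f)=\varepsilon\sum_{B\in\mathcal B}\sigma_B\hat f(B)$. By the Cauchy--Schwarz inequality and Parseval's identity,
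\[
|\Phi(f)|\le\varepsilon\sqrt{N_0}\,\|f\|_2\le\|f\|_1 .
\]
The Hahn--Banach theorem provides $g$ with $\|g\|_\infty\le1$ and $\E[gf]=\Phi(f)$ on this span. Thus $\hat g(B)=\varepsilon\sigma_B$ for $B\in\mathcal B$, and $\hat g(E)=0$ for every other $E$ with $|E|\le b$, including $E=\varnothing$. So $1+g$ is a probability density. Its marginal on $B\in\mathcal B$ has density $1+\sum_{E\subseteq B}\hat g(E)\chi_E=1+\varepsilon\sigma_B\chi_B$.
\end{proof}

The constraint $\varepsilon\lesssim N_0^{-1/2}$ is the source of the exponent $3/4$. The signs stay hidden for $K\approx N_0/\varepsilon^2\approx N_0^2$ episodes, during which the loss is $\varepsilon K\approx K^{3/4}$.

\subsection{Proof of Theorem~\ref{th:3}}

We first prove (a).

\paragraph{Parameters}
Put $n=S-4$ and
\[
J=\Big\lfloor\frac H{2\ell+2}\Big\rfloor,\qquad
N_0=\min\Big\{\binom nb,\big\lfloor\sqrt{K/J}\big\rfloor\Big\},\qquad
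\varepsilon=e^{-b}\sqrt{JN_0/K}.
\]
Then $J,N_0\ge1$ and $\varepsilon\sqrt{N_0}\le e^{-b}\le e^{-2}$. Fix a family $\mathcal B$ of $N_0$ subsets of $[n]$ of size $b$. We build an environment for each $\sigma\in\{-1,1\}^{[J]\times\mathcal B}$.

\paragraph{The environments}
The states are $1,\dots,n$ together with \textsf{wait}, \textsf{safe}, \textsf{good} and \textsf{bad}. Every episode starts at \textsf{wait}. The first $J(\ell+1)$ steps pay nothing, and form $J$ blocks of $\ell+1$ steps. In each of the remaining $H'\ge H/2$ steps, \textsf{good} pays $1$, \textsf{safe} pays $1-2^{-b}$, and all other states pay $0$. Every transition is a self-loop, except for the following ones in each block $j\in[J]$.
\begin{itemize}\itemsep=0pt
\item \emph{Step 1 of the block.} With probability $1/(J-j+1)$, the block is \emph{open}. In that case the first action leads from \textsf{wait} to state $1$, and the other actions lead from \textsf{wait} to \textsf{safe}.
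\item \emph{Step $i$, for $2\le i<\ell$.} The state--action pairs in $[A^{i-2}]\times\mathcal A$ are mapped onto $[A^{i-1}]$ by a fixed bijection.
\item \emph{Step $\ell$.} A set $B$ is drawn uniformly from $\mathcal B$. The $b$ pairs in $[A^{\ell-2}]\times\mathcal A$, taken in a fixed order, are mapped to the elements of $B$ in increasing order.
\item \emph{Step $\ell+1$.} A vector $x$ is drawn from the law of Lemma~\ref{lem:ext} with signs $\sigma_{j,\cdot}$. All actions at $u\in[n]$ lead to \textsf{good} if $x_u=1$, and to \textsf{bad} otherwise.
\end{itemize}
All these draws are independent. As $\ell\ge2$, they belong to distinct steps.

\paragraph{The decision}
The first open block $j$ is uniform on $[J]$. In earlier blocks the numbered states are unreachable, so their rows are not observed. At step 1 of block $j$, the lookahead extends to step $\ell$ of that block. The agent thus knows $(j,B)$, but has seen nothing of $x$.

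Moving to \textsf{safe} is worth $H'(1-2^{-b})$. If the agent moves to state $1$, it sees $x_B$ at the next step, while it can still reach every element of $B$. With the best continuation, this is worth
\[
H'\,\mathbb P(x_B\ne0)=H'\big(1-2^{-b}(1+\varepsilon\sigma_{j,B})\big).
\]
The right move is therefore determined by $\sigma_{j,B}$, and the wrong one costs at least $H\varepsilon2^{-b}/2$ in expectation.

\paragraph{The information}
Everything observed in an episode is a function of the agent's actions and of the triple $(j,B,x_B)$. We may reveal this triple at the end of each episode, since that can only help the agent. Given $\sigma$, the triples are i.i.d., and their law does not depend on the algorithm. Flipping one sign $\sigma_{j,B}$ changes this law only on an event of probability $1/(JN_0)$, on which it reverses the bias of the parity $\chi_B(x)$. The resulting Kullback--Leibler divergence over at most $K$ episodes is at most
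\[
\frac K{JN_0}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3K\varepsilon^2}{JN_0}\le3e^{-4}.
\]
By Pinsker's inequality, the total variation distance is at most $1/5$.

We finish with Assouad's argument. Draw $\sigma$ uniformly. The pair $(j,B)$ of episode $k$ is independent of $\sigma$ and of the earlier triples. Condition on this pair and on all signs other than $\sigma_{j,B}$. The agent's move is then a test between two equally likely laws at distance at most $1/5$, so it is wrong with probability at least $2/5$. Hence, for some $\sigma$,
\begin{equation}\label{eq:lb}
\E\Reg_K\ge\frac15\,2^{-b}\varepsilon HK=\frac{(2e)^{-b}}5\,H\sqrt{JN_0K}.
\end{equation}
Since $J\ge H/(4\ell+4)$,
\[
JN_0\ge\min\Big\{J\binom nb,\frac{\sqrt{JK}}2\Big\}\ge\frac1{4(\ell+1)}\min\Big\{H\binom nb,\sqrt{HK}\Big\}.
\]
Part (a) follows, because $\ell+1\le b+1\le2^b$ and $2\sqrt2\,e\le8$.

\paragraph{Independent rows}
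For (b), we use singletons in place of sets of size $b$. Take $N_0=\min\{n,\lfloor K/J\rfloor\}$ and $\varepsilon=e^{-2}\sqrt{JN_0/K}\le e^{-2}$, and let \textsf{safe} pay $1/2$. Steps $2,\dots,\ell-1$ of each block consist of self-loops. At step $\ell$, all actions of state $1$ lead to the same state, drawn uniformly from $[N_0]$. At step $\ell+1$, the bits are independent, with $\mathbb P(x_u=0)=(1+\varepsilon\sigma_{j,u})/2$ for $u\le N_0$ and $x_u=0$ for $u>N_0$.

Every table now has independent rows. The argument leading to \eqref{eq:lb} applies with $1/2$ in place of $2^{-b}$, and gives
\[
\E\Reg_K\ge\frac{\varepsilon HK}{10}=\frac{e^{-2}}{10}H\sqrt{JN_0K}.
\]
As $4\ell+4\le6\ell$, we have $JN_0\ge\frac16\min\{Hn/\ell,K\}$. Since $e^{-2}/(10\sqrt6)\ge1/200$, part (b) follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

Taking $\delta=1/K$ turns Theorems~\ref{th:1} and~\ref{th:2} into bounds on the expected regret, at an additive cost of $H$. For $S\ge b+4\ge6$, we have
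\[
\Big(\frac S{3b}\Big)^b\le\binom{S-4}b\le S^b.
\]
The first term in Theorem~\ref{th:3}(a) is the smaller one when $K\ge H\binom{S-4}b^2$. Together with \eqref{eq:look} and $N\le S^b$, this proves (i).

For (ii), Theorem~\ref{th:2} shows that every $\alpha>3/4$ is attained. Suppose that some $\alpha<3/4$ is attained with some $p$. Fix $A$ so large that $\alpha+p/(2b)<3/4$. Set $H=2\ell+2$ and $K=H\binom{S-4}b^2$, and let $S\to\infty$. Then $S=O(K^{1/(2b)})$, so the assumed bound is $O(K^{\alpha+p/(2b)})=o(K^{3/4})$. Theorem~\ref{th:3}(a) gives a lower bound of order $K^{3/4}$, a contradiction. \qed

\end{document}
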